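# Rank-Optimal Online Low Rank Matrix Completion Without Repeats

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a polynomial-time algorithm, called LayerRank, for online low rank matrix completion when no item may be shown to the same user twice. There are $M$ users and $N$ items, every user rates one recommended item per round, and the mean ratings form a rank-$r$ matrix. For well-conditioned matrices we prove that the regret per user is $\tilde O(\sqrt{r(1+N/M)T})$ for all horizons $T$ at once. We also prove a lower bound that matches this in $M,N,r,T$ up to logarithms. The best earlier bound for this problem grew as $T^{2/3}$. A $\sqrt T$ rate was known only for clustered users, and it needed either $\Theta(\log T)$ repeats or clustered items as well. We add two further results. (a) The guarantee extends to sub-Gaussian noise, repeat budgets and discounted rewards. (b) Without a conditioning assumption, the regret can be linear even at rank one.

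## I. Introduction

We design and analyze a regret-optimal method for recommending items to many users whose preferences form a low rank matrix, under the rule that a user sees each item at most once. The rule is natural for films, books and news. It also removes two basic tools of bandit theory: the learner cannot average out the noise in an entry, and it cannot keep playing a good item.

### A. Problem Setup and Notation

The rating matrix $Y\in[-1,1]^{M\times N}$ has independent entries, and $P=\mathbb E Y$ has rank $r$. In round $t\le N$ the learner picks, for every user $i$, an item $j_t(i)$ not yet recommended to $i$. It then observes the $M$ ratings $Y_{i,j_t(i)}$. Let $\theta_i(t)$ be the $t$-th largest entry in row $i$ of $P$. A learner who knows $P$ earns $\theta_i(t)$ in round $t$, so we define

$$
\mathrm{Reg}(T)=\frac1M\sum_{i}\sum_{t\le T}\big(\theta_i(t)-P_{i,j_t(i)}\big),\qquad
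\mathrm{Reg}^+(T)=\frac1M\sum_{i}\sum_{t\le T}\big(\theta_i(t)-P_{i,j_t(i)}\big)_+ .
$$

The first is the usual regret [4]. The second is at least as large, since it also charges for recommending the right items in the wrong order. Our upper bound is for $\mathrm{Reg}^+$, and our lower bounds are for $\mathrm{Reg}$.

*1) Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The submatrix of $Y$ with rows $H$ and columns $J$ is $Y_{HJ}$, and $U_H$ consists of the rows of $U$ in $H$. The letters $c,C$ denote positive absolute constants that may change between uses. The symbol $\tilde O$ hides logarithms.

*2) Assumption.*

**Assumption 1.1.** $\sigma_r(P)\ge \nu^{-1}\sqrt{MN/r}$, and the learner knows $r$ and $\nu$.

Since $\|P\|_F^2\le MN$, we have $\nu\ge1$. Suppose $P$ has condition number $\kappa$ and its singular vector matrices have squared row norms at most $\mu r/M$ and $\mu r/N$. Then one can take $\nu=\kappa\mu\sqrt r/\max_{ij}|P_{ij}|$, which is a constant in the setting of [4]. It can also stay constant as $r$ grows, as the examples in Sec. VII show. We put

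$$\lambda=\frac1{\nu\sqrt r},\qquad d=r\Big(1+\frac NM\Big).$$

Thus $d$ is roughly the number of unknowns per user.

### B. Related Work

| Method | Structure of $P$ | Repeats | Regret per user |
|---|---|---|---|
| Explore-then-commit [4], [5] | constant rank | none | $(1+N/M)^{1/3}T^{2/3}$ |
| B-LATTICE [4] | $O(1)$ user clusters | $\Theta(\log T)$ | $\sqrt{(1+N/M)T}$ |
| Its variant [4, Remark 4] | $O(1)$ user and item clusters | none | $\sqrt{(1+N/M)T}$ |
| LayerRank (Theorem 2.1) | any rank $r$ | none | $\sqrt{r(1+N/M)T}$, all $T$ at once |
| Lower bound (Theorem 2.2) | rank $r$ | none | $\min\{T,\sqrt{r(1+N/M)T}\}$ |

*Table I. Logarithms and conditioning parameters are omitted. The first three rows need $T$ in advance.*

Online recommendation without repeats was formalized by Bresler, Chen and Shah [1] for clustered users. Regret bounds followed for noiseless ratings [2] and for noisy ones [3].

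The closest work is that of Pal, Suggala, Shanmugam and Jain [4]. Their B-LATTICE algorithm needs a constant number of user clusters, $\Theta(\log T)$ repeats per item, and a lower bound on the singular values of every large set of item vectors. They leave the case of no repeats open unless the items are also clustered, and they conjecture that their rate is tight. Among these no-repeat guarantees, the only one that rests on low rank alone is the $T^{2/3}$ bound for explore-then-commit.

More is known when repeats are unlimited. Jain and Pal [5] obtain $\sqrt T$ regret at rank one and $T^{2/3}$ at higher rank. Baby and Pal [6] treat higher rank under a separability condition on the items. Clustered users who arrive one at a time are studied in [8], [9]. For such arrivals and general rank, Jedra et al. [7] linearize the model and solve a misspecified linear bandit. Their bound has an extra factor $(M+N)^{1/4}$, because least squares can amplify misspecification by the square root of the dimension [12].

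### C. Contributions and Novelty

For bounded $\nu$ we determine the minimax regret up to logarithms, including its dependence on the rank (Theorems 2.1 and 2.2). Clustered users are a special case of low rank, so this answers the no-repeat question of [4] without their condition on sets of items. The algorithm does not need the horizon.

*1) Proof novelty.* As in [7], we linearize the model and use the levels of SupLinRel and SupLinUCB [10], [11]. The main new step is to estimate the amplified linearization error and subtract it. The estimate uses only about $\sqrt{dT}$ extra ratings per user. We also show how to keep the levels independent, even though the available items depend on past noise.

### D. Organization

Sec. II states the algorithm and the theorems, and Sec. III explains the ideas. Sec. IV derives the upper bound from seven lemmas, which Sec. V proves. Sec. VI gives extensions, Sec. VII proves the lower bounds, and Sec. VIII concludes.

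## II. LayerRank Algorithm and Guarantees

### A. LayerRank Algorithm

Time is cut into epochs of lengths $1,2,4,\dots$, and the last epoch is truncated at round $N$. Consider an epoch with rounds $t_0+1,\dots,t_0+L$. For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_0$, set

$$
\ell=\lceil C_0\log(2MN/\delta)\rceil,\quad Q=\ell^3,\quad s=\big\lceil \ell^4(\sqrt{\nu dL}+\nu^2d)\big\rceil,\quad h=\lfloor M/(4Q)\rfloor,
$$
$$
p_0=s/N,\quad K=\lceil\log_4(L/d)\rceil,\quad \tau=K\ell,\quad \varepsilon_k=2^{1-k}\sqrt{\nu\ell}.
$$

If $L\le10Qs$, recommend arbitrary unused items throughout the epoch. Otherwise split the users at random into two halves, and run one *planner* for each half.

A planner requests entries of $Y$ and outputs sets of items. It uses fresh random coins and sees only the entries that it requests. In particular, it is not told what has been recommended. We describe the planner for the half $\mathcal U$. The users in the other half are its *helpers*.

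*1) Initialization.* Choose uniformly at random disjoint sets $H_0,\dots,H_Q$ of $h$ helpers each, and disjoint sets $J_0,\dots,J_Q$ of $s$ items each. The items in these sets are *anchors*, and $\mathcal O$ is the set of all other items. Request all entries in the anchor columns. Let $\bar U_a\bar\Sigma_a\bar V_a^\top$ be the rank-$r$ truncated SVD of $Y_{H_aJ_a}$, and let $Z_a$ be its pseudo-inverse.

For each helper $i$ and each $j\in\mathcal O$, draw $\zeta_{ij}$ uniformly from $[0,1]$. To *sample* a set $H$ of helpers at rates $(p_j)_{j\in\mathcal O}$ is to request the entries of $H\times\mathcal O$ with $\zeta_{ij}\le p_j$, and to form

$$\tilde Y_{ij}=\mathbf 1\{\zeta_{ij}\le p_j\}\,Y_{ij}/p_j,\qquad i\in H,\ j\in\mathcal O .$$

Sample $H_0$ at the constant rate $p_0$, and compute the pilot factors

$$\hat U=Y_{\mathcal UJ_0}\bar V_0,\qquad \hat V=\sqrt{p_0}\,\tilde Y^\top\bar U_0 .$$

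With $\hat u_i,\hat v_j$ their rows, give each $(i,j)\in\mathcal U\times\mathcal O$ the feature vector

$$\phi_{ij}=(e_i\otimes\hat v_j,\ e_j\otimes\hat u_i)\in\mathbb R^{r(M+N)}.$$

*2) Levels and their estimates.* Each level $k\in\{1,\dots,K\}$ keeps a set $\Omega_k\subseteq\mathcal U\times\mathcal O$ of *queries*, which is initially empty. Put

$$G_k=I+\sum_{f\in\Omega_k}\phi_f\phi_f^\top,\qquad g_k(e)=\phi_e^\top G_k^{-1}\phi_e .$$

Each level also owns $\ell$ *chains*. A chain is an ordered list of $\ell$ of the pairs $(H_a,J_a)$, $a\ge1$. No pair is used twice, which is possible because $K\le\ell$. The helpers in the chains of level $k$ are kept sampled at the rates

$$p_j=p_0+\frac{s\,n_j}{ML},\qquad n_j=|\{i:(i,j)\in\Omega_k\}|. \tag{1}$$

Their samples at rate $p_0$ are requested during initialization.

Fix a chain and renumber its pairs as $1,\dots,\ell$. Let $H=\bigcup_aH_a$, $J=\bigcup_aJ_a$ and $Z=\mathrm{blockdiag}(Z_a)\in\mathbb R^{J\times H}$. Let $Y^\triangle$ agree with $Y_{HJ}$ on the blocks $H_a\times J_b$ with $a<b$, and be zero elsewhere. The chain's estimate of $P_{\mathcal{UO}}$ is

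$$F=Y_{\mathcal UJ}\,(I+ZY^\triangle)^{-1}Z\,\tilde Y. \tag{2}$$

The inverse exists because $ZY^\triangle$ is nilpotent.

To estimate an entry $e$ at level $k$, define $W\in\mathbb R^{\mathcal U\times\mathcal O}$ by $W_f=\phi_f^\top G_k^{-1}\phi_e$ for $f\in\Omega_k$, and $W_f=0$ otherwise. Let $A=\mathbf 1_e-W$, where $\mathbf 1_e$ is the indicator matrix of $e$. The estimate is

$$\hat P_e=\langle W,Y_{\mathcal{UO}}\rangle+\operatorname*{median}_{\text{chains of level }k}\langle A,F\rangle. \tag{3}$$

*3) Jobs.* Let $t_n=t_0+5Qs+(n+1)\tau$. The planner runs Algorithm 1 for $n=1,2,\dots$ as long as $t_n\le t_0+L$. The sets $\Omega_k$ carry over from job to job. We write $X_k(i)$ for the set of anchors together with the items queried so far for user $i$ at levels $1,\dots,k$.

> **Algorithm 1 (job $n$).** Make every $i\in\mathcal U$ active, with pool $\mathcal P_0(i)=\mathcal O$. For $k=1,\dots,K$, perform step $k$:
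>
> 1. Visit the active users in a fixed order. Put $\mathcal R_k(i)=\mathcal P_{k-1}(i)\setminus X_k(i)$. If $g_k(i,j)>4^{-k}$ for some $j\in\mathcal R_k(i)$, add the first such $(i,j)$ to $\Omega_k$, update $G_k$, and deactivate $i$.
> 2. Request the new queries and the new samples required by (1).
> 3. For each user $i$ who is still active, compute (3) on $\mathcal R_k(i)$. Let $\hat y$ be the $(t_n-|X_k(i)|)$-th largest of these estimates, and set $\mathcal P_k(i)=\{j\in\mathcal R_k(i):\hat P_{ij}\ge\hat y-2\varepsilon_k\}$.
>
> Output, for each user, the last pool formed.

*4) From planners to recommendations.* A request for $Y_{ij}$ is answered from memory if $j$ has ever been recommended to $i$. Otherwise it is served by recommending $j$ to $i$.

The first $5Qs$ rounds of the epoch serve both initializations. After that the two planners run their jobs in parallel. Each step gets $\ell$ rounds, so each job gets $\tau$ rounds. During job $n\ge2$, a user with no request to serve receives an unused item from the pool that job $n-1$ output for that user. All other free rounds are filled arbitrarily. If some requests do not fit into their rounds, the rest of the epoch is also filled arbitrarily.

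### B. LayerRank Guarantee

**Theorem 2.1.** Let Assumption 1.1 hold. LayerRank never repeats a recommendation, and with probability at least $1-\delta$,

$$\mathrm{Reg}^+(T)\le C\ell^8\big(\sqrt{\nu dT}+\nu^2d\big)\qquad\text{for all }T\le N .$$

On the same event, $\mathrm{Reg}^+(T)\le C\ell^8\nu\sqrt{r(1+N/M)T}$ for all $T\le N$. The algorithm uses $\mathrm{poly}(M,N)$ arithmetic operations and SVDs.

**Theorem 2.2.** Let $8\le r\le\min(M,N)/8$ and $T\le N/16$. For every learner, even one that knows $T$, there is an instance with ratings in $\{-1,1\}$ that satisfies Assumption 1.1 with $\nu=7$ and has

$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\big\{T,\sqrt{r(1+N/M)T}\big\}.$$

## III. Discussion and Main Proof Ideas

### A. Discussion

Taking $\delta=1/N$ in Theorem 2.1 gives a bound in expectation. So for any constant $\nu\ge7$, in the range of Theorem 2.2, the minimax regret is $\min\{T,\sqrt{dT}\}$ up to logarithms. In particular, $\tilde O(r)$ rounds suffice for nontrivial regret when $M\ge N$.

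Not knowing the horizon costs only logarithms. This does not follow by applying the doubling trick to a bound on $\mathrm{Reg}$. A learner that is perfect for horizon $2T$ may play its items in any order, and so may have linear regret at time $T$. This is why we work with $\mathrm{Reg}^+$.

### B. Proof Novelty

1. *Removing the linearization error.* The identity $P_e=\langle W,P\rangle+\langle A,P\rangle$ is exact. The queries estimate the first term, and they cost little regret. The second term is the amplified misspecification. The matrix $A$ nearly annihilates the pilot factors on both sides. Hence the error in estimating $\langle A,P\rangle$ by a chain is essentially a product of the pilot's error and the chain's error. These are independent, so the bound involves $\|W\|_F$ in place of the $\ell_1$ norm of $W$. The principle comes from debiasing and double cross-fitting in semiparametric statistics [13], [14].

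2. *An almost unbiased low rank estimate.* The previous step needs $F$ to have negligible bias. The skeleton formula $P_{\mathcal{UO}}=P_{\mathcal UJ}P_{HJ}^\dagger P_{H\mathcal O}$ [15] becomes biased when a noisy block is inverted. Given $Z$, the triangular inverse in (2) is multilinear in independent entries, and the remaining bias is exponentially small in $\ell$. Kong and Valiant [16] use a strictly triangular part in a similar way to estimate spectral moments.

3. *Independence without fresh noise.* The argument of [10], [11] needs action sets that do not depend on the noise, and the set of unused items does depend on it. Our level $k$ ignores everything consumed by later levels, by the other planner, or in earlier epochs. It only keeps its pool large enough to contain an unused item.

### C. Proof Outline of Theorem 2.1

Lemmas 4.1–4.4 lead to Lemma 4.5, which says that level $k$ has accuracy $\varepsilon_k$. By Lemma 4.6, a query at level $k$ then costs $O(\varepsilon_{k-1})$. By Lemma 4.7, there are $\tilde O(4^kd)$ such queries per user on average. Summing over the levels gives $\tilde O(\sqrt{\nu dL})$. The anchors and samples cost $\tilde O(s)$ more.

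## IV. Proving Theorem 2.1

### A. Definitions and Expressions

Write $P=UDV^\top$, where $U^\top U=MI$, $V^\top V=NI$ and $D$ is diagonal. Then $D\succeq\lambda I$ and $\|D\|_F\le1$. The rows of $U$ satisfy $\|Du_i\|^2=\frac1N\sum_jP_{ij}^2\le1$, so $\|u_i\|\le1/\lambda$. Likewise $\|v_j\|\le1/\lambda$.

Fix an epoch with $10Qs<L\le N$, and fix one planner. We analyze the planner as if all its requests were answered. It is then a function of $Y$ and its own coins only.

Since $\nu^2d=(1+N/M)/\lambda^2$ and $s\le N$, we have $M\ge\ell^4$. For large $C_0$ it follows that

$$h\ge \frac M{8Q},\qquad \lambda^2s\ge\ell^4,\qquad \lambda^2h\ge\lambda^2hp_0\ge\frac\ell8,\qquad 4^{-K}L\le d<4^{1-K}L. \tag{4}$$

A user makes at most one query per job. So $\Omega_k$ has at most $L$ elements in each row, and the rates (1) satisfy

$$p_0\le p_j\le1,\qquad n_j/p_j\le ML/s,\qquad \textstyle\sum_jp_j\le2s. \tag{5}$$

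Let $\Lambda=\mathrm{diag}(p_j^{-1/2})$.

Call an event *likely* if it fails with probability at most $(2MN)^Ce^{-c\ell}$. Because $Q\le N$, we use at most $(2MN)^C$ likely events over all epochs and planners. For large $C_0$ they all hold with probability at least $1-\delta$. None of the constants $c,C$ depends on $C_0$.

We use two standard bounds.

- **(F1)** [17, Thm. 2.2], [18, Thm. 1.1]. Let $S$ be a sum of positive semidefinite $r\times r$ matrices, each of norm at most $b$. Suppose they are independent, or are drawn uniformly without replacement from a finite family. If $\mathbb ES=mI$, then $\frac m2I\preceq S\preceq2mI$ with probability at least $1-2re^{-m/(8b)}$.
- **(F2)** [19, Thm. 4.4.5]. An $h\times s$ matrix with independent centered entries in $[-2,2]$ has norm at most $C\sqrt{h+s}$ with probability at least $1-2e^{-(h+s)}$.

Write $U_a=U_{H_a}$ and $V_a=V_{J_a}$. Call pair $a$ *regular* if

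- the singular values of $U_a/\sqrt h$ and of $V_a/\sqrt s$ lie in $[1/\sqrt2,\sqrt2]$, and
- $\|(Y-P)_{H_aJ_a}\|\le\lambda\sqrt{hs}/200$.

Finally, define

$$E_a=I-V_a^\top Z_aU_aD,\qquad E_a'=I-DV_a^\top Z_aU_a .$$

These satisfy $DE_a=E'_aD$.

### B. Lemmas for Proving Theorem 2.1

**Lemma 4.1 (Anchor blocks).** It is likely that all pairs are regular. For a regular pair:

1. $\|Z_a\|\le3/(\lambda\sqrt{hs})$, $\ \|Z_aU_aD\|\le3/\sqrt s$, and $\|DV_a^\top Z_a\|\le3/\sqrt h$.
2. $\|E_a\|\le1/2$ and $\|E_a'\|\le1/2$.
3. $\sigma_{\min}(DV_a^\top\bar V_a)\ge\lambda\sqrt s/3$ and $\sigma_{\min}(DU_a^\top\bar U_a)\ge\lambda\sqrt h/3$. The rows of $\bar U_a$ have norm at most $3/(\lambda\sqrt h)$.

**Lemma 4.2 (Pilot factors).** It is likely that $\hat U=U_{\mathcal U}\alpha+\Delta^U$ and $\hat V=V_{\mathcal O}\beta+\Delta^V$, where $\alpha,\beta\in\mathbb R^{r\times r}$ and, for every set $S$ of rows,

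$$\sigma_{\min}(\alpha)\ge\frac{\lambda\sqrt s}3,\qquad\sigma_{\min}(\beta)\ge\frac{\lambda\sqrt{hp_0}}3,\qquad \|\Delta^U_S\|^2,\ \|\Delta^V_S\|^2\le4\ell(r+|S|).$$

**Lemma 4.3 (Error of one chain).** Condition on the random sets and on the blocks $Y_{H_aJ_a}$ of a chain, and suppose that its pairs are regular. For any fixed rates $p_j\in(0,1]$ and any fixed matrix $A$,

$$
\mathbb E\langle A,F-P_{\mathcal{UO}}\rangle^2\le C\Big(\frac M{hs}\|AV_{\mathcal O}\|_F^2+\frac1h\|U_{\mathcal U}^\top A\Lambda\|_F^2+\frac{\ell r}{\lambda^2hs}\|A\Lambda\|_F^2+\frac{MN}{4^{\ell}}\|A\|_F^2\Big).
$$

The *data* of a chain are the entries of $Y$ in $\mathcal U\times J$, $H\times J$ and $H\times\mathcal O$, together with the $\zeta_{ij}$ for $i\in H$. Define the data of pair $0$ in the same way. These collections are disjoint from one another and from $Y_{\mathcal{UO}}$. Let $\mathcal F_k$ be the $\sigma$-field generated by

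- the random sets,
- the data of pair $0$ and of the chains of levels below $k$, and
- the positions and values of all queries that levels below $k$ make during the whole epoch.

**Lemma 4.4 (Independence of levels).** No entry is queried at two levels. The whole evolution of $\Omega_k$ and of the sets $\mathcal R_k(i)$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the entries queried at level $k$ and the data of its chains are independent and have their original distributions.

**Lemma 4.5 (Accuracy).** It is likely that every estimate computed at level $k$ satisfies $|\hat P_e-P_e|\le\varepsilon_k$.

**Lemma 4.6 (Pools).** Every pool $\mathcal P_k(i)$ formed in job $n$ is disjoint from $X_k(i)$ and has at least $t_n-|X_k(i)|\ge1$ elements. On the event of Lemma 4.5, every $j\in\mathcal P_k(i)$ satisfies $P_{ij}\ge\theta_i(t_n)-4\varepsilon_k$.

**Lemma 4.7 (Number of requests).** Always $|\Omega_k|\le4^k\ell dM$. It is likely that each helper is asked for at most $4s$ samples in total, and for fewer than $\ell$ new samples in each step.

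### C. Proof of Theorem 2.1

Assume that all likely events hold, for both planners in every epoch. This takes only a union bound, so dependence between planners or epochs does not matter. We show that each epoch contributes at most $CQs$ to $\mathrm{Reg}^+$. This is clear if $L\le10Qs$, so assume otherwise.

*The schedule is feasible.* By Lemma 4.7, a user receives at most $2(Q+1)s+4s\le5Qs$ requests during initialization. In each step the user receives at most one query and at most $\ell-1$ sample requests. So all requests are served on time.

Now take a free round $t$ of user $i$ in job $n\ge2$, so that $t\le t_{n-1}$. Let $\mathcal P_k(i)$ be the output of job $n-1$, and let $X_k(i)$ be as it was when that pool was formed. By Lemma 4.6, $|\mathcal P_k(i)\cup X_k(i)|\ge t_{n-1}$. Only $t-1$ items have been used, and they include all of $X_k(i)$. Hence the pool contains an unused item.

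*Rounds with arbitrary items.* The initialization, the first job, the rounds after the last job and the sample requests take at most $5Qs+3\tau+4s$ rounds per user. Each such round costs at most $2$.

*All other rounds.* Let $k(i,n)$ be the level of the pool that job $n$ outputs for user $i$. If $k(i,n)<K$, then job $n$ made a query for $i$ at level $k(i,n)+1$, and the queried item lies in that pool.

So in each remaining round $t$, user $i$ receives an item from the output of some job $n$ with $t\le t_n\le t+2\tau$. Each output is used for at most $\tau+1$ rounds. By Lemma 4.6, round $t$ costs at most

$$\big[\theta_i(t)-\theta_i(\min\{t+2\tau,N\})\big]+4\varepsilon_{k(i,n)} .$$

The bracketed terms sum over $t$ to at most $4\tau$. For the other terms, Lemma 4.7 and (4) give

$$
4(\tau+1)\sum_{i\in\mathcal U}\sum_n\varepsilon_{k(i,n)}\le8\tau\sum_{k=1}^K4^k\ell dM\,\varepsilon_{k-1}+8ML\varepsilon_K\le C\ell^{7/2}M\sqrt{\nu dL}\le CMs .
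$$

Add the two planners and divide by $M$. The epoch costs at most $CQs\le C\ell^7(\sqrt{\nu dL}+\nu^2d)$.

*Summing over epochs.* At most $\ell$ epochs begin by round $T$, and their lengths are bounded by distinct powers of two that are at most $T$. All summands of $\mathrm{Reg}^+$ are nonnegative, so the first bound follows. The second follows from $\mathrm{Reg}^+(T)\le2T$ and $\min\{T,\nu^2d\}\le\nu\sqrt{dT}$.

The algorithm computes polynomially many products, inverses and SVDs of matrices of polynomial size. ∎

## V. Proofs of the Lemmas

### A. Proof of Lemma 4.1

Each $H_a$ is a uniform $h$-subset of all users, and each $J_a$ is a uniform $s$-subset of all items. By (4) and (F1) with $b=\lambda^{-2}$, the singular value bounds are likely. Also $\sqrt{h+s}\le C\lambda\sqrt{hs/\ell}$ by (4), so the noise bound is likely by (F2).

Fix a regular pair. Write $P_a=U_aDV_a^\top$, $Y_a=Y_{H_aJ_a}=P_a+\Xi$ and $\sigma=\sigma_r(P_a)$. Then $\sigma\ge\lambda\sqrt{hs}/2$ and $\|\Xi\|\le\sigma/100$.

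*Part 1.* Weyl's inequality gives $\|Z_a\|\le1/(0.99\sigma)$. Moreover,

$$Z_aU_aDV_a^\top=Z_aP_a=\bar V_a\bar V_a^\top-Z_a\Xi$$

has norm at most $2$. Hence $\|Z_aU_aD\|\le2/\sigma_{\min}(V_a)\le3/\sqrt s$.

*Part 2.* Let $\Pi$ be the projection onto the column span of $V_a$, which is the row space of $P_a$. Then

$$\sigma\|\Pi(I-\bar V_a\bar V_a^\top)\|\le\|P_a(I-\bar V_a\bar V_a^\top)\|\le\sigma_{r+1}(Y_a)+\|\Xi\|\le0.02\sigma .$$

So $\|\Pi(I-Z_aP_a)\|\le0.04$. Since $E_aV_a^\top=V_a^\top\Pi(I-Z_aP_a)$, and $V_a$ has condition number at most $2$, we get $\|E_a\|\le0.08$.

*Part 3.* The matrix $U_a(DV_a^\top\bar V_a)=\bar U_a\bar\Sigma_a-\Xi\bar V_a$ has smallest singular value at least $0.98\sigma$. Dividing by $\|U_a\|\le\sqrt{2h}$ gives the first bound. The rows of $\bar U_a=Y_a\bar V_a\bar\Sigma_a^{-1}$ have norm at most $\sqrt s\,\|Z_a\|$.

The remaining claims in all three parts follow by transposition. ∎

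### B. Proof of Lemma 4.2

Condition on the random sets and on $Y_{H_0J_0}$, and suppose that pair $0$ is regular. Take $\alpha=DV_0^\top\bar V_0$ and $\beta=\sqrt{p_0}\,DU_0^\top\bar U_0$. Lemma 4.1 bounds their singular values, and $\Delta^U,\Delta^V$ have mean zero.

Fix unit vectors $x,z$ and a number $u>0$. Hoeffding's inequality gives $\Pr(x^\top\Delta^Uz\ge u)\le e^{-u^2/2}$.

For $\Delta^V$, let $\bar u_i$ denote the rows of $\bar U_0$. Let $\mathcal E$ be the event that $\sum_i\mathbf 1\{\zeta_{ij}\le p_0\}\bar u_i\bar u_i^\top\preceq2p_0I$ for every $j$. It is likely by (F1), Lemma 4.1(3) and (4). We have $x^\top\hat Vz=\sum_{ij}\xi_{ij}$, with independent terms

$$\xi_{ij}=x_j\,(\bar u_i^\top z)\,\mathbf 1\{\zeta_{ij}\le p_0\}\,Y_{ij}/\sqrt{p_0}.$$

They satisfy $\sum\mathbb E\xi_{ij}^2\le1$, and on $\mathcal E$ they satisfy $\sum\xi_{ij}^2\le2$. As in [20], use the inequality $e^{y-y^2/2}\le1+y+y^2/2$, which holds for all real $y$. It gives

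$$\mathbb E\exp\Big(\eta\sum(\xi_{ij}-\mathbb E\xi_{ij})-\frac{\eta^2}2\sum(\xi_{ij}^2+\mathbb E\xi_{ij}^2)\Big)\le1 .$$

Taking $\eta=u/3$ yields $\Pr(\{x^\top\Delta^Vz\ge u\}\cap\mathcal E)\le e^{-u^2/6}$.

Let $|S|=m\ge1$, and let $\Delta$ be either error matrix. Then $\|\Delta_S\|$ is at most twice the maximum of $x^\top\Delta_Sz$ over a product of two $1/4$-nets, which has at most $9^{m+r}$ points. There are at most $(M+N)^m$ sets $S$ of size $m$. A union bound with $u^2=\ell(r+m)$, summed over $m$, finishes the proof. ∎

### C. Proof of Lemma 4.3

Define $P^\triangle$ in the same way as $Y^\triangle$, and let

$$\Gamma=(I+ZP^\triangle)^{-1}Z,\qquad \tilde\Gamma=(I+ZY^\triangle)^{-1}Z .$$

*1) The matrix $\Gamma$.* Expand $\Gamma=\sum_{m\ge0}(-ZP^\triangle)^mZ$ and use $P_{H_aJ_b}=U_aDV_b^\top$. This shows that $\Gamma$ is block upper triangular, with

$$\Gamma_{aa}=Z_a,\qquad\Gamma_{ab}=-Z_aU_aD\,E_{a+1}\cdots E_{b-1}\,V_b^\top Z_b\quad(a<b).$$

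Each block has rank at most $r$, and Lemma 4.1 gives $\|\Gamma_{ab}\|\le C2^{a-b}/(\lambda\sqrt{hs})$. By (4) and $\lambda^2\le1/r$,

$$\gamma:=\|\Gamma\|_F^2\le\frac{C\ell r}{\lambda^2hs}\le\frac12. \tag{6}$$

Sums along block rows and block columns telescope:

$$(\Gamma U_HD)_a=Z_aU_aD\,E_{a+1}\cdots E_\ell,\qquad(DV_J^\top\Gamma)_b=E'_1\cdots E'_{b-1}\,DV_b^\top Z_b,$$
$$V_J^\top\Gamma U_HD=I-E_1\cdots E_\ell .$$

Hence $\|\Gamma U_HD\|\le6/\sqrt s$ and $\|DV_J^\top\Gamma\|\le6/\sqrt h$. Put

$$P_L=P_{\mathcal UJ}\Gamma=U_{\mathcal U}(DV_J^\top\Gamma),\qquad P_R=\Gamma P_{H\mathcal O}=(\Gamma U_HD)V_{\mathcal O}^\top .$$

Then

$$\|AP_R^\top\|_F^2\le\frac{36}s\|AV_{\mathcal O}\|_F^2,\qquad\|P_L^\top A\Lambda\|_F^2\le\frac{36}h\|U_{\mathcal U}^\top A\Lambda\|_F^2,\qquad\|P_L\|^2\le\frac{36M}h. \tag{7}$$

The last telescoping identity bounds the bias:

$$\|P_{\mathcal UJ}\Gamma P_{H\mathcal O}-P_{\mathcal{UO}}\|_F=\|U_{\mathcal U}DE_1\cdots E_\ell V_{\mathcal O}^\top\|_F\le2^{-\ell}\sqrt{MN}. \tag{8}$$

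*2) Noise in the middle factor.* Let $\Delta=Y^\triangle-P^\triangle$. Then $\tilde\Gamma=(I+\Gamma\Delta)^{-1}\Gamma=\sum_{m\ge0}(-\Gamma\Delta)^m\Gamma$, and the sum is finite. For a fixed $B\in\mathbb R^{J\times H}$, put $B'=\Gamma B^\top\Gamma$. Then

$$\langle B,\tilde\Gamma-\Gamma\rangle=\sum_{m\ge1}(-1)^m\sum_{i_1,j_1,\dots,i_m,j_m}B'_{j_mi_1}\,\Delta_{i_1j_1}\Gamma_{j_1i_2}\Delta_{i_2j_2}\cdots\Gamma_{j_{m-1}i_m}\Delta_{i_mj_m}.$$

In a nonzero term, the block indices of $i_1,\dots,i_m$ strictly increase. So the entries of $\Delta$ in a term are distinct, and the set of these entries determines the term. The entries are independent and centered, with variance at most $1$. Different terms are therefore orthogonal, and by (6),

$$\mathbb E\langle B,\tilde\Gamma-\Gamma\rangle^2\le\sum_{m\ge1}\|B'\|_F^2\,\gamma^{m-1}\le2\|\Gamma B^\top\Gamma\|_F^2. \tag{9}$$

*3) Noise in the outer factors.* Write $Y_{\mathcal UJ}=P_{\mathcal UJ}+\Xi$ and $\tilde Y=P_{H\mathcal O}+\Xi'\Lambda$. The matrices $\Xi,\Xi',\Delta$ are independent. Each has independent centered entries of variance at most $1$. Any such matrix satisfies, for fixed $B_0,B_1,B_2$,

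$$\mathbb E\langle B_0,\Xi\rangle^2\le\|B_0\|_F^2,\qquad\mathbb E\|B_0+B_1\Xi B_2\|_F^2\le\|B_0\|_F^2+\|B_1\|_F^2\|B_2\|_F^2. \tag{10}$$

Now decompose

$$F-P_{\mathcal UJ}\Gamma P_{H\mathcal O}=\Xi P_R+P_L\Xi'\Lambda+\Xi\Gamma\Xi'\Lambda+Y_{\mathcal UJ}(\tilde\Gamma-\Gamma)\tilde Y,$$

and take inner products with $A$. By (10), the first three terms have second moments at most $\|AP_R^\top\|_F^2$, $\|P_L^\top A\Lambda\|_F^2$ and $\gamma\|A\Lambda\|_F^2$ respectively.

For the fourth term, apply (9) conditionally with $B=Y_{\mathcal UJ}^\top A\tilde Y^\top$, and then apply (10) to $\Xi$ and to $\Xi'$. Its second moment is at most

$$
2\,\mathbb E\big\|(P_R+\Gamma\Xi'\Lambda)A^\top(P_L+\Xi\Gamma)\big\|_F^2
\le2\Big(\|P_L\|^2\|AP_R^\top\|_F^2+\gamma\|P_L^\top A\Lambda\|_F^2+\gamma\|AP_R^\top\|_F^2+\gamma^2\|A\Lambda\|_F^2\Big).
$$

Combining these four bounds with (6), (7) and (8) proves the lemma. ∎

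### D. Proof of Lemma 4.4

Suppose $(i,j)$ is queried at level $k$ in some job, and let $k'<k$. In that job, user $i$ stayed active at level $k'$, and $j\in\mathcal R_{k'}(i)$. So at that moment $(i,j)\notin\Omega_{k'}$ and $g_{k'}(i,j)\le4^{-k'}$. The function $g_{k'}$ can only decrease over time, so level $k'$ never queries $(i,j)$.

Every job starts with all users active, and $t_n$ is deterministic. So step $k$ never uses anything produced by a level above $k$. Line 1 of step $k$ also uses neither the ratings queried at level $k$ nor the data of its chains.

We can therefore run all jobs of the epoch using only steps $1,\dots,k-1$ and line 1 of step $k$. This reduced run produces the same $\Omega_k$ and $\mathcal R_k(i)$ as the full run, and it uses only the information in $\mathcal F_k$. It reads entries of $Y_{\mathcal{UO}}$ one after another, choosing each from what it has already read. The entries of $Y$ are independent, so those that it does not read keep their joint distribution. By the first paragraph, these include all queries of level $k$. The data of the chains of level $k$ are not read either. ∎

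### E. Proof of Lemma 4.5

Condition on $\mathcal F_k$ and on the blocks $Y_{H_aJ_a}$ in the chains of level $k$. Suppose these pairs are regular and the conclusion of Lemma 4.2 holds. Fix a job and an entry $e$ that it estimates at level $k$. Then $g:=g_k(e)\le4^{-k}$. By Lemma 4.4, $W$, $A$ and the rates are now fixed.

Since $G_k\succeq I$,

$$\|W\|_F^2=\phi_e^\top G_k^{-1}(G_k-I)G_k^{-1}\phi_e\le g,$$

so $\|A\|_F\le2$. Also $\sum_fA_f\phi_f=G_k^{-1}\phi_e$, and this vector has squared norm at most $g$. By the form of the features, this says that

$$\|A\hat V\|_F^2+\|\hat U^\top A\|_F^2\le g. \tag{11}$$

Each row of $W$ has at most $L$ nonzero entries, and column $j$ has at most $n_j$. Apply Lemma 4.2 to the supports of the rows and columns of $\mathbf 1_e$ and of $W$. With (5), this gives

$$\|A\Delta^V\|_F^2\le C\ell(r+gL),$$
$$\|(\Delta^U)^\top A\Lambda\|_F^2\le C\ell\Big(\frac r{p_0}+g\max_j\frac{r+n_j}{p_j}\Big)\le\frac{C\ell(rN+gML)}s .$$

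We have $V_{\mathcal O}=(\hat V-\Delta^V)\beta^{-1}$, $U_{\mathcal U}=(\hat U-\Delta^U)\alpha^{-1}$ and $\|\Lambda\|^2\le N/s$. Together with (11), these give

$$\|AV_{\mathcal O}\|_F^2\le\frac{C\ell N(r+gL)}{\lambda^2hs},\qquad\|U_{\mathcal U}^\top A\Lambda\|_F^2\le\frac{C\ell(rN+gML)}{\lambda^2s^2},\qquad\|A\Lambda\|_F^2\le\frac{4N}s .$$

Substitute these bounds in Lemma 4.3. By (4), $h\ge M/(8Q)$ and $r+gL\le5\cdot4^{-k}L$. Also $s^2\ge\ell^8\nu dL$ and $4^k\le4N$. So each chain satisfies

$$
\mathbb E\langle A,F-P_{\mathcal{UO}}\rangle^2\le\frac{C\ell Q^2\,\nu^2d\,(r+gL)}{s^2}+\frac{CMN}{4^\ell}\le C\nu4^{-k}\le\frac14\,\nu\ell\,4^{-k}.
$$

By Markov's inequality, each chain has error at most $2^{-k}\sqrt{\nu\ell}$ with probability at least $3/4$. The $\ell$ chains are conditionally independent. So their median has this accuracy with probability at least $1-e^{-\ell/8}$.

By Lemma 4.4 and Hoeffding's inequality, $|\langle W,(Y-P)_{\mathcal{UO}}\rangle|\le2^{-k}\sqrt\ell$ with probability at least $1-2e^{-\ell/2}$. Since $P_e=\langle W+A,P_{\mathcal{UO}}\rangle$, the total error of (3) is at most $\varepsilon_k$. A union bound over jobs, levels and entries finishes the proof. ∎

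### F. Proof of Lemma 4.6

Drop the index $i$, and put $m_k=t_n-|X_k|$. Since $|X_k|\le(Q+1)s+n$, we have $m_k\ge1$.

The pool $\mathcal P_0=\mathcal O$ avoids $X_0$ and has at least $m_0$ elements. Passing from $\mathcal P_{k-1}$ to $\mathcal R_k$ removes at most $m_{k-1}-m_k$ items. So by induction $|\mathcal R_k|\ge m_k$, the value $\hat y$ is well defined, and $|\mathcal P_k|\ge m_k$. Also $\mathcal P_k\subseteq\mathcal R_k$ avoids $X_k$.

Call an item *high* if its mean is at least $\theta(t_n)$. We show by induction that, on the event of Lemma 4.5, $\mathcal P_k$ contains $m_k$ high items and satisfies the stated bound. Both claims hold for $k=0$, because at least $t_n$ items are high and $4\varepsilon_0\ge2$.

Suppose they hold for $k-1$. Then $\mathcal R_k$ contains $m_k$ high items, so its $m_k$-th largest mean $y$ is at least $\theta(t_n)$. Moreover $|\hat y-y|\le\varepsilon_k$. The $m_k$ best items of $\mathcal R_k$ have estimates at least $y-\varepsilon_k\ge\hat y-2\varepsilon_k$, so they are kept. Every kept item has mean at least $\hat y-3\varepsilon_k\ge\theta(t_n)-4\varepsilon_k$. ∎

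### G. Proof of Lemma 4.7

We use the usual determinant argument from linear bandits. Each query at level $k$ multiplies $\det G_k$ by more than $1+4^{-k}$. Also $\|\phi_{ij}\|^2\le h/p_0+s\le2MN$ and $|\Omega_k|\le MN$. Therefore

$$\tfrac12\,4^{-k}|\Omega_k|\le\log\det G_k\le r(M+N)\log(1+2M^2N^2)\le\tfrac12\,\ell dM .$$

Given $\mathcal F_k$, the rates of level $k$ are fixed at all times, and the $\zeta_{ij}$ of its helpers are independent and uniform. So a helper's total number of samples is a sum of independent indicators, with mean at most $2s$ by (5). The same holds for the helpers in $H_0$.

One step adds at most $M$ queries, so it raises $\sum_jp_j$ by at most $s/L\le1$. A helper's number of new samples in that step is thus a sum of independent indicators with mean at most $1$. Chernoff's bound gives both claims. ∎

## VI. Guarantees for Other Noise Models and Objectives

**Corollary 6.1.**

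1. *Discounting.* On the event of Theorem 2.1, for all weights $\omega_1\ge\dots\ge\omega_N\ge0$ at once,
$$\frac1M\sum_{i,t}\omega_t\big(\theta_i(t)-P_{i,j_t(i)}\big)\le C\ell^8\nu\sqrt d\,\sum_t\frac{\omega_t}{\sqrt t}.$$
2. *Budgets.* Suppose an item may be shown to a user $B$ times, with independent ratings, and the benchmark has the same budget. Then the bounds of Theorem 2.1 hold with $N$ replaced by $BN$.
3. *Unbounded noise.* Suppose $|P_{ij}|\le1$ and the entries of $Y-P$ are independent, centered and $\sigma$-sub-Gaussian. Let $R=1+\sigma\sqrt{2\log(2MN/\delta)}$. Run LayerRank on $Y/R$ with parameter $R\nu$. With probability at least $1-2\delta$, $\mathrm{Reg}^+(T)\le C\ell^8R^2\nu\sqrt{dT}$ for all $T\le N$.

*Proof.* Part 1 follows by summation by parts, using $\sqrt t-\sqrt{t-1}\le1/\sqrt t$. For part 2, replace each column by $B$ copies. This changes neither $r$ nor $\nu$.

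For part 3, let $\xi$ be one noise entry and let $q=\delta/(MN)$. Using extra independent randomness, choose an event of probability exactly $q$ that contains $\{|\xi|>R-1\}$. On this event, replace $\xi$ by its conditional mean given the event. By Jensen's inequality and the sub-Gaussian bound, that mean is at most $\sigma\sqrt{2\log(1/q)}$ in absolute value.

The modified ratings are independent, have mean $P$, and lie in $[-R,R]$. They all equal the true ratings with probability at least $1-\delta$. Apply Theorem 2.1 to them. ∎

## VII. Lower Bounds

### A. Proof of Theorem 2.2

*1) A family of priors.* Take $M'\ge M/2$ *hard* users, split into groups of size $\rho$. Take also $a$ disjoint groups of $w$ items each. A *cell* is the product of a user group and an item group. Put

$$b=\min(w,T),\qquad q=\frac T{ab},\qquad\epsilon=\min\Big\{\frac12,\ \frac18\sqrt{\frac a{\rho T}}\Big\},$$

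and suppose that $q\le1/8$. Each cell is independently *good* with probability $q$. Let $P=\epsilon$ on good cells and $P=0$ on the other cells. The entries outside the cells are fixed and nonpositive. All ratings are $\pm1$. We claim that every learner has average regret at least $\epsilon T/8$ under this prior.

The number $X$ of good cells in a hard row is binomial with mean $T/b\ge1$. The row has at least $T$ nonnegative entries, so its best $T$ entries sum to at least $\epsilon T\min\{1,X/\mathbb EX\}$. Moreover,

$$\mathbb E\min\{1,X/\mathbb EX\}=1-\tfrac12\,\mathbb E\,|X/\mathbb EX-1|\ge\tfrac12 .$$

Let $n_z\le\rho b$ be the number of entries of cell $z$ recommended by round $T$. Let $\mathbb E_1$ and $\mathbb E_0$ denote expectation given that $z$ is good and that it is not. By the chain rule, the KL divergence of the law of the history under $\mathbb E_0$ from its law under $\mathbb E_1$ is at most $\epsilon^2\mathbb E_0n_z$. Pinsker's inequality gives

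$$\mathbb E_1n_z\le\mathbb E_0n_z+\rho b\,\epsilon\sqrt{\mathbb E_0n_z/2}.$$

There are $M'a/\rho$ cells, and $(1-q)\sum_z\mathbb E_0n_z\le M'T$. By the Cauchy–Schwarz inequality, the expected number of good recommendations is

$$q\sum_z\mathbb E_1n_z\le M'T\Big(\frac17+\epsilon\sqrt{\frac{4\rho T}{7a}}\Big)\le\frac{M'T}4 .$$

So the hard users have total expected regret at least $\epsilon M'T/4$. The other users have nonnegative regret. This proves the claim.

*2) Meeting Assumption 1.1.* Let $r'\in[r,2r)$ be a power of two. Let $S$ consist of $r$ rows of a Hadamard matrix of order $r'$, and let $\mathbf 1$ be the all-ones matrix of the same size. The $r\times2r'$ matrix

$$S'=-\tfrac12\,[\,\mathbf 1+S,\ \ \mathbf 1-S\,]$$

has entries in $\{0,-1\}$ and satisfies $S'S'^\top\succeq(r'/2)I$.

For the first instance, take $r$ user groups of size $\rho=\lfloor M/r\rfloor$, and take $a=\lceil N/2\rceil$ and $w=1$. Then $q\le1/8$. Fill the other $\lfloor N/2\rfloor$ columns with as many copies of $S'$ as fit, giving one row of $S'$ to each user group. At least $N/(12r')$ copies fit. Set all leftover rows and columns to zero.

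The matrix $P$ has at most $r$ distinct nonzero rows, and

$$\sigma_r(P)^2\ge\rho\cdot\frac N{12r'}\cdot\frac{r'}2\ge\frac{MN}{48r}.$$

So its rank is $r$, and Assumption 1.1 holds with $\nu=7$. The claim gives regret at least $c\min\{T,\sqrt{rNT/M}\}$.

For the second instance, transpose the layout. Take $M'=\lceil M/2\rceil$, $\rho=1$, $a=r$ and $w=\lfloor N/r\rfloor$. Fill the other rows with copies of $S'^\top$, giving one column to each item group, and set the leftovers to zero. Here $q=\max\{T/(rw),1/r\}\le1/8$, and the same computation gives $\nu=7$. The claim gives regret at least $c\min\{T,\sqrt{rT}\}$.

The larger of the two bounds proves the theorem. ∎

### B. Some Conditioning Is Necessary

**Proposition 7.1.** Let $T\ge2$ and $MT^4\le N^2/2$. For every learner there is a rank-one instance with $\mathbb E\,\mathrm{Reg}(T)\ge T/4-1$.

*Proof.* Let $S$ be a uniform set of $T$ items, and let $z_1,\dots,z_M$ be independent uniform signs. Set $Y_{ij}=z_i$ for $j\in S$, and let all other ratings be independent uniform signs. Then $P=z\mathbf 1_S^\top$. Since $N\ge2T$, the benchmark earns $T/2$ per user on average.

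Until some user is shown a second item of $S$, the observed ratings are independent uniform signs, whatever $S$ is. So the probability that this happens by round $T$ is the same as for a learner who is fed pure noise. That probability is at most $M\binom T2(T/N)^2\le1/4$. Hence the learner earns at most $1+T/4$ per user on average. ∎

## VIII. Conclusions

For well-conditioned rank-$r$ preferences, recommendation without repeats has minimax regret $\min\{T,\sqrt{r(1+N/M)T}\}$ per user, up to logarithms, in the range of Theorem 2.2. One polynomial-time algorithm attains this rate at all horizons. We did not optimize the logarithmic factors, and the algorithm needs to know $r$ and $\nu$. Proposition 7.1 shows that some dependence on $\nu$ is unavoidable, but the optimal dependence remains open.
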